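\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pd}{\varphi^\dagger}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{A sharp order condition for nonparametric regression with independent discrete instruments and light-tailed errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Full independence of instrument and error is often imposed so that a discrete instrument can identify the regression function of a continuous regressor. We determine how far this is possible. Let the instrument take $L$ values, and let the tails of the error decay at least like $\exp(-|u/A|^p)$ with $1\le p\le\infty$, where $p=\infty$ means $|U|\le A$. We measure the tails of a perturbation of the regression function on the same scale and show that the critical size is $(L-1)^{1-1/p}A$. Above it, every design has observationally equivalent measurable regression functions arbitrarily close to the true one in $L^2$, and on small $L^2$ balls no estimator has a smaller maximal risk than the center of the ball. Below it, the regression function is identified for a residual set of designs with uniformly distributed regressor. In particular, the local uniqueness assumed in the convergence theory of the iteratively regularized Gau{\ss}-Newton method never holds in $L^2$ for these models.

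\medskip
\noindent{\sl MSC:} primary 62G08, secondary 62G20, 30D15\\
{\sl Keywords and phrases:} Nonparametric regression, discrete instruments, identification, lower bounds, nonlinear inverse problems

\section{Introduction}

Instrumental variables (IV) are the usual remedy when a regressor depends on the error term. In the model $Y=\varphi(X)+U$ an instrument $Z$ turns the estimation of $\varphi$ into an operator equation
\begin{equation}\label{eq:op}
\mathcal F(\varphi)=0 .
\end{equation}
The equation is linear under mean independence of $U$ and $Z$, and nonlinear under full independence. Dunker (2015) gives convergence rates for the mean integrated squared error (MISE) of the iteratively regularized Gau{\ss}-Newton method (IRGNM) in the nonlinear case. His framework presupposes that \eqref{eq:op} has only one solution in a ball around the initial guess. One reason he gives for passing to the nonlinear equation is that it can identify $\varphi$ when $X$ is continuous and $Z$ is discrete.

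In this paper we find the limit of this advantage when the error has an exponential moment. It is an order condition that compares tails instead of dimensions. Suppose that $Z$ takes $L$ values. For a generic design, independence rules out all perturbations $h$ of the regression function for which $h(X)$ has a smaller tail size than a sum of $L-1$ independent copies of $U$. For any larger size, every design admits perturbations with arbitrarily small $L^2$ norm. Tail size refers to the scale $\exp(-|t/a|^p)$ with $1\le p\le\infty$. For bounded errors the critical oscillation of $h$ is $L-1$ times the range of $U$.

Earlier work gives sufficient conditions. Dunker et al.\ (2014) and Centorrino et al.\ (2019) show that the derivative of $\mathcal F$ can be injective with a binary instrument, and the latter also state a condition for global identification in $L^2$. The closest result is by Loh (2019). He makes the equation linear by adding a dimension and proves, under further assumptions, that identification is topologically generic. We use both ideas. What is new is the exact threshold. It combines an obstruction that holds for every design with a generic identification result that reaches up to this obstruction, for every $L$ and every $p\in[1,\infty]$.

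The obstruction comes from a simple observation. If independent noise is added to $U$, the sum is still independent of $Z$. We replace this noise by a function of $X$. For finitely many constraints this is the purification theorem of Dvoretzky et al.\ (1951). See Romanovskii and Sudakov (1965) for a related result on independent partitions. Here there is one constraint for each frequency. We meet all of them by combining Cramer's rule in a convolution algebra with approximation arguments from spectral synthesis. We conclude by the Baire category method, as used for example by De Lellis and Sz\'ekelyhidi (2009).

Section \ref{sec:model} describes the model. Section \ref{sec:results} states the assumptions and results and compares them to the convergence theory of the IRGNM. The proofs are collected in the Appendix.

\section{Nonparametric IV regression with a discrete instrument}\label{sec:model}

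Let $X$ take values in $\R^d$ with distribution $P$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(P)$. The norm is equivalent to the Lebesgue $L^2$ norm if $X$ has a density that is bounded above and below on its support. The true regression function is $\pd\in L^2$.

\paragraph{Mean independence}
The model of Newey and Powell (2003) assumes $\Ex[U|Z]=0$. If $Z$ takes $L$ values, this gives $L$ linear equations. They determine at most $L$ parameters, which is the classical order condition.

\paragraph{Full independence}
Dunker et al.\ (2014) proposed the model
\begin{equation}\label{eq:model}
Y=\pd(X)+U,\qquad U\ind Z,\qquad \Ex[U]=0 .
\end{equation}
We call the distribution of $(U,X,Z)$ the design. The solutions of \eqref{eq:op} form the identified set
\[
\I:=\{\varphi\in L^2:\ Y-\varphi(X)\ind Z,\ \Ex[Y-\varphi(X)]=0\}.
\]
Each $\varphi\in\I$, together with the error $Y-\varphi(X)$, satisfies \eqref{eq:model} and generates the same observations. There are now infinitely many equations, so counting them gives no restriction. On the other hand, an injective derivative does not by itself give local identification in an ill-posed problem, see Chen et al.\ (2014).

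\paragraph{Related models}
Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015) obtain identification with discrete instruments from a monotone first stage and continuity. Saengkyongam et al.\ (2022) discuss identification in \eqref{eq:model} for finite dimensional classes. We impose none of these restrictions.

\section{The order condition}\label{sec:results}

We first introduce the assumptions. Then we state the lower bound above the threshold and the identification result below it. Finally we return to the IRGNM.

\subsection{Assumptions}

\begin{assumption}\label{ass:design}
Model \eqref{eq:model} holds, $P$ has no atoms, and $Z$ takes the values $0,\dots,L-1$ with probabilities $\pi_z>0$, where $2\le L<\infty$.
\end{assumption}

\begin{definition}
Fix $p\in[1,\infty]$ and let $a>0$. For $p<\infty$ set $w_a(t):=\exp(|t/a|^p)$. For $p=\infty$ set $w_a(t):=1$ if $|t|\le a$ and $w_a(t):=\infty$ otherwise. The tail size of a random variable $W$ is
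\[
\tau_p(W):=\inf\{a>0:\ \Ex[w_a(W-c)]<\infty\text{ for some }c\in\R\}.
\]
For a function $h$ we write $\tau_p(h):=\tau_p(h(X))$.
\end{definition}

Thus $\tau_\infty(W)$ is half the distance between the essential supremum and infimum of $W$, and a normal variable with variance $\sigma^2$ has $\tau_2=\sqrt2\sigma$. Bounded variables have tail size $0$ for all $p<\infty$.

\begin{assumption}\label{ass:tail}
$\tau_p(U)\le A$ for some $p\in[1,\infty]$ and $A\in(0,\infty)$.
\end{assumption}

Neither assumption requires densities or smoothness. The threshold is
\[
B^*:=(L-1)^{1-1/p}A .
\]

\subsection{Lower bound above the threshold}

\begin{theorem}\label{thm:above}
Let Assumptions \ref{ass:design} and \ref{ass:tail} hold. Let $B>B^*$ and $R>0$, with $R<B$ if $p=\infty$. Then there are $\varphi_1,\varphi_2,\ldots\in\I$ such that
\[
\tau_p(\varphi_k-\pd)\le B,\qquad \varphi_k\to\pd\text{ weakly in }L^2,\qquad \|\varphi_k-\pd\|\to R .
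\]
In particular, $\pd$ is not an isolated point of $\I$.
\end{theorem}

The $\varphi_k$ solve the equation exactly. Therefore the following bound does not depend on the sample size.

\begin{corollary}\label{cor:mise}
In the setting of Theorem \ref{thm:above} let $\I_{B,R}$ consist of all $\varphi\in\I$ with $\tau_p(\varphi-\pd)\le B$ and $\|\varphi-\pd\|\le R$. Then for every $n$
\[
\inf_{\wh\varphi_n}\ \sup_{\varphi\in\I_{B,R}}\Ex\big[\|\wh\varphi_n-\varphi\|^2\big]=R^2,
\]
where the infimum is over all estimators based on $n$ observations of $(Y,X,Z)$.
\end{corollary}

\begin{example}
In Example 1 of Dunker et al.\ (2014) take $Z$ binary. Given $Z=z$ the pair $(U,X)$ is normal with standard marginals and correlation $\varrho_z$. They show that the linearized operator is injective if $|\varrho_0|\ne|\varrho_1|$. Nevertheless, by Theorem \ref{thm:above} with $p=2$, every $L^2$ neighborhood of $\pd$ contains further solutions. For any $\eps>0$ they can be chosen with $\tau_2(\varphi-\pd)\le(1+\eps)\tau_2(X)$, which is the tail size of a linear function with slope $1+\eps$.
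\end{example}

\subsection{Identification below the threshold}

Fix $p$, $A$, $d$, $L$ and the probabilities $\pi_z$. Let $\mathcal D$ be the set of designs in which $U\ind Z$, $X$ is uniform on $[0,1]^d$, $\Ex[w_A(U)]\le2$, and $(U,X)$ has a Lebesgue density $f_z$ given $Z=z$. We do not require $\Ex[U]=0$ here. The error in \eqref{eq:model} is $U-\Ex[U]$, which has the same tail size. The tuples $(f_0,\dots,f_{L-1})$ form a closed subset of $L^1(\R\times[0,1]^d)^L$. Hence $\mathcal D$ is a complete metric space under the total variation distance.

\begin{theorem}\label{thm:below}
For every $p\in[1,\infty]$ there is a dense $G_\delta$ subset of $\mathcal D$ on which the following holds for all $\pd\in L^2$. If $\varphi\in\I$ and $\tau_p(\varphi-\pd)<B^*$, then $\varphi=\pd$.
\end{theorem}

Together the theorems show that for a generic design in $\mathcal D$
\[
\inf\{\tau_p(\varphi-\pd):\ \varphi\in\I,\ \varphi\ne\pd\}=(L-1)^{1-1/p}A .
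\]
This measures what additional values of the instrument are worth. The threshold is $(L-1)A$ for bounded errors and $\sqrt{L-1}\,A$ for Gaussian tails. For exponential tails it is $A$, so that a binary instrument reaches as far as any finite one.

We do not decide whether the infimum is attained. The solutions in Theorem \ref{thm:above} are only shown to be measurable. Note also that $\I$ puts no bound on the competing error $Y-\varphi(X)$. In Theorem \ref{thm:above} its tail size is at most $A+B$.

\subsection{Comparison to the convergence theory of the IRGNM}

Dunker (2015) assumes that $\|\pd-\varphi_0\|_{\mathbb X}<R$ for an initial guess $\varphi_0$ and that $\pd$ is the only solution in $B_{2R}(\varphi_0)$. Under Assumptions \ref{ass:design} and \ref{ass:tail} this is impossible for $\mathbb X=L^2$, whatever $R$ and $\varphi_0$ are. For $\mathbb X=H^1(0,1)$, whose norm dominates the sup norm, Theorem \ref{thm:below} shows that uniqueness holds generically in $\mathcal D$. It does so for all $R$ if $p<\infty$ and for small $R$ if $p=\infty$.

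Corollary \ref{cor:mise} does not contradict his rates, because they also require a source condition $\varphi_0-\pd=(T_\dagger^*T_\dagger)^\mu\omega$ with $T_\dagger=\mathcal F'[\pd]$, $\mu>1/2$ and small $\|\omega\|$. It shows that in $L^2$ this condition has to select one of many solutions. The mechanism is known from Engl et al.\ (1989). Write $\varphi_0-\pd=T_\dagger^*v$ and let $\mathcal F'$ be Lipschitz with constant $C$. For $\varphi\in\I$ we have $\|T_\dagger(\varphi-\pd)\|\le\frac C2\|\varphi-\pd\|^2$ and hence
\[
\|\varphi-\varphi_0\|^2-\|\pd-\varphi_0\|^2\ge(1-C\|v\|)\,\|\varphi-\pd\|^2 .
\]
So a small source element makes $\pd$ the solution nearest to $\varphi_0$. A good initial guess is no substitute for this smallness, however large $\mu$ is.

\begin{corollary}\label{cor:guess}
Let Assumptions \ref{ass:design} and \ref{ass:tail} hold. The set $\mathcal G$ of all $\varphi_0$ for which $\pd$ is a nearest point of $\I$ is closed and nowhere dense in $L^2$. If $T_\dagger$ is bounded and injective, then for every $\mu>0$ the initial guesses $\pd+(T_\dagger^*T_\dagger)^\mu\omega$ that lie outside $\mathcal G$ are dense in $L^2$.
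\end{corollary}

\section*{References}
{\small\parindent0pt\parskip3pt
Azarin, V. S. (1973). On the decomposition of an entire function of finite order into factors having given growth. {\em Math. USSR-Sb.}, 19:225--226.

Centorrino, S., F\`eve, F., and Florens, J.-P. (2019). Nonparametric instrumental regressions with (potentially discrete) instruments independent of the error term. arXiv:1905.07812.

Chen, X., Chernozhukov, V., Lee, S., and Newey, W. K. (2014). Local identification of nonparametric and semiparametric models. {\em Econometrica}, 82:785--809.

De Lellis, C. and Sz\'ekelyhidi, L. (2009). The Euler equations as a differential inclusion. {\em Ann. of Math.}, 170:1417--1436.

D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. {\em Econometrica}, 83:1199--1210.

Dunker, F. (2015). Adaptive estimation for some nonparametric instrumental variable models. arXiv:1511.03977.

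Dunker, F., Florens, J.-P., Hohage, T., Johannes, J., and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. {\em J. Econometrics}, 178:444--455.

Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. {\em Ann. Math. Statist.}, 22:1--21.

Engl, H. W., Kunisch, K., and Neubauer, A. (1989). Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. {\em Inverse Problems}, 5:523--540.

Gelfand, I. M. and Shilov, G. E. (1968). {\em Generalized Functions, Vol. 2}. Academic Press.

H\"ormander, L. (1983). {\em The Analysis of Linear Partial Differential Operators I}. Springer.

Krasichkov-Ternovskii, I. F. (1972). Invariant subspaces of analytic functions II. {\em Math. USSR-Sb.}, 17:1--29.

Leont'ev, A. F. (1976). {\em Exponential Series} (in Russian). Nauka.

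Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. {\em Econometrica}, 71:1565--1578.

Romanovskii, I. V. and Sudakov, V. N. (1965). On the existence of independent partitions. {\em Trudy Mat. Inst. Steklov}, 79:5--10.

Rosenblum, M. and Rovnyak, J. (1994). {\em Topics in Hardy Classes and Univalent Functions}. Birkh\"auser.

Saengkyongam, S., Henckel, L., Pfister, N., and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. arXiv:2202.01864.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. {\em Econometrica}, 83:1185--1197.

Young, R. M. (1981). On complete biorthogonal systems. {\em Proc. Amer. Math. Soc.}, 83:537--540.\par}

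\appendix
\section{Appendix}

\subsection{Weighted norms and randomized solutions}

For a measure or integrable function $\sigma$ on $\R$ set $\wh\sigma(s):=\int e^{ist}\sigma(dt)$ and $\|\sigma\|_a:=\int w_a\,d|\sigma|$. Let $q$ be the exponent conjugate to $p$, and set
\[
\Psi_a(s):=\sup_{t\in\R}\big(t\im s-\log w_a(t)\big),\qquad \Omega_a:=\{s\in\C:\Psi_a(s)<\infty\}.
\]
For $p>1$ we have $\Omega_a=\C$ and $\Psi_a(s)=c_p|a\im s|^q$ with $c_p>0$. For $p=1$ the set $\Omega_a$ is the strip $|\im s|\le1/a$, on which $\Psi_a=0$. In all cases $|\wh\sigma|\le\|\sigma\|_ae^{\Psi_a}$ on $\Omega_a$.

Conversely, let $G$ be holomorphic near $\Omega_a$ with
\[
[G]_a:=\sup_{s\in\Omega_a}(1+|s|^2)|G(s)|e^{-\Psi_a(s)}<\infty .
\]
Shifting the line of integration in the inversion formula gives $G=\wh g$ with
\begin{equation}\label{eq:inv}
|g|\le[G]_a/w_a .
\end{equation}
For $p<\infty$, $a<b$ and $T>0$ there are $c,C>0$ such that
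\begin{equation}\label{eq:shift}
w_b(t+v)\le Ce^{-c|t|}w_a(t)\qquad\text{for }t\in\R,\ |v|\le T .
\end{equation}

A kernel is a measurable family $\xi=(\xi_x)$ of measures on $\R$ with bounded total variation. We write $\int F\,d\xi:=\iint F(x,t)\,\xi_x(dt)P(dx)$. For $z=1,\dots,L-1$ define
\[
\kappa_z(x):=\Ex\big[(1\{Z=z\}-\pi_z)\,\delta_U\,\big|\,X=x\big],\qquad
\K_z\xi:=\int\kappa_z(x)*\xi_x\,P(dx),
\]
and $\K:=(\K_z)_z$. A probability kernel $\nu$ with $\K\nu=0$ is called a randomized solution. This means that $U+W\ind Z$, where $W$ has the law $\nu_X$ given $(U,X,Z)$. In particular, $U+h(X)\ind Z$ if and only if $\K\delta_h=0$. The operator $\K$ commutes with convolutions. Since $U\ind Z$, it annihilates kernels that do not depend on $x$.

Let $\mathcal P(B,K)$ be the set of probability kernels with $\int w_B\,d\nu\le K$, regarded as measures on $\R^d\times\R$ with the weak topology. It is tight and closed, hence compact and metrizable, and $t^2$ is uniformly integrable on it. Set $\bar\nu(x):=\int t\,\nu_x(dt)$. As the first marginal is fixed, we may approximate functions of $x$ by continuous ones in $L^1(P)$ or $L^2(P)$. Thus the maps
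\begin{equation}\label{eq:cont}
\nu\mapsto\int t^2d\nu,\qquad \nu\mapsto\langle f,\bar\nu\rangle,\qquad \nu\mapsto\int g(x)e^{ist}d\nu
\end{equation}
are continuous for $f\in L^2(P)$, $g\in L^1(P)$ and $s\in\R$. By the last one, the randomized solutions form a closed subset.

The next lemma is a form of the theorem of Dvoretzky et al.\ (1951).

\begin{lemma}\label{lem:dww}
Let $P$ have no atoms and let $\nu$ be a probability kernel on $[-T,T]$. Let $F:\R^d\times[-T,T]\to\R^N$ be measurable and bounded by a $P$-integrable function of $x$. Then $\int F\,d\delta_g=\int F\,d\nu$ for a measurable $g$ with values in $[-T,T]$.
\end{lemma}

\begin{proof}
The set $\mathcal C$ of all vectors $\int F\,d\delta_g$ is convex by Lyapunov's theorem. Let $g_u(x)$ be the $u$-quantile of $\nu_x$. Then $\int F\,d\nu=\int_0^1(\int F\,d\delta_{g_u})\,du$. The mean of a bounded random vector with values in a convex subset of $\R^N$ lies in this subset, so $\int F\,d\nu\in\mathcal C$.
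\end{proof}

\subsection{Approximation by multiples of a Fourier transform}

We need to approximate test functions by functions whose Fourier transform is divisible by a given one, up to finitely many poles. The first lemma is a preparation.

\begin{lemma}\label{lem:rational}
Let $q>1$ and $\gamma>0$. Let $F\not\equiv0$ be entire with $\log|F(s)|\le\gamma|s|^q$ for large $|s|$. Then there are rational functions $S_N$ such that $FS_N$ is entire, $FS_N\to1$ locally uniformly, and $|FS_N(s)|\le2\exp(C_q\gamma|s|^q)$ on $\C$. Here $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
After dividing by a monomial and doubling $\gamma$ we may assume $F(0)=1$. For large $N$ set $k:=\gamma(4N)^q\ge1$ and
\[
G(s):=F(s)\prod_\lambda\frac{16N^2-\bar\lambda s}{4N(s-\lambda)},
\]
where $\lambda$ runs through the zeros of $F$ in $|s|<4N$. Then $G$ is entire without zeros in this disc, $|G(0)|\ge1$, and $|G|\le|F|$ for $|s|\ge4N$. So $\log|G|\le k$ in the disc, and Harnack's inequality gives $|1/G|\le e^{2k}$ for $|s|\le2N$.

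Let $Q$ be the Taylor polynomial of $1/G$ of degree $n=\lceil6k\rceil$. By Cauchy's estimates $|GQ-1|\le e^{3k}2^{-n}\le e^{-k}$ for $|s|\le N$. For $|s|\ge N$ they give $|Q(s)|\le2e^{2k}(|s|/N)^n$ and hence $|GQ(s)|\le2\exp(10k(|s|/N)^q)$. Take $S_N:=GQ/F$.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $p<\infty$, $0<a<b$, and let $\Delta\ne0$ be a measure with $\|\Delta\|_a<\infty$. For every $\psi\in C_c^\infty(\R)$ and $\eps>0$ there are a polynomial $Q\ne0$ and a function $M$ such that $M$ and $M\wh\Delta/Q$ are holomorphic near $\Omega_b$,
\[
[M\wh\Delta/Q-\wh\psi]_b\le\eps,
\]
and $(1+|s|^2)|M(s)|e^{\Psi_a(s)-\Psi_b(s)}\to0$ as $s\to\infty$ in $\Omega_b$.
\end{lemma}

\begin{proof}
{\em Case $p=1$.} The function $\wh\Delta$ is bounded in the strip $|\im s|<1/a$, which $\tanh(\pi as/4)$ maps onto the unit disc. Write $\wh\Delta=\mathcal BF$ with a Blaschke product $\mathcal B$ and a bounded $F$ without zeros. Harnack's inequality gives $\log|1/F(s)|\le C\cosh(\frac{\pi a}2\re s)$ on $\Omega_b$.

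Choose $\gamma\in(\pi a/2,\pi b/2)$. Let $\mathcal B_N$ be $\mathcal B$ without its first $N$ factors, normalized so that $\mathcal B_N\to1$ locally uniformly. Set
\[
G(s):=\wh\psi(s)\,e^{-\delta\cosh\gamma s}\,\mathcal B_N(s).
\]
On $\Omega_b$ we have $\re\cosh\gamma s\ge\cos(\gamma/b)\cosh(\gamma\re s)>0$. So the last two factors are bounded by $1$. Since $\wh\psi$ decays rapidly in the strip, $[G-\wh\psi]_b\to0$ as $\delta\to0$ and $N\to\infty$. Let $Q$ have the zeros of the omitted factors and set $M:=QG/\wh\Delta$. The omitted factors tend to $1$ in modulus at infinity, and $\gamma>\pi a/2$. Hence $M$ decays faster than any power in $\Omega_b$.

{\em Case $1<p<\infty$.} We split $\wh\Delta$ into factors of small type and remove them one at a time. This idea goes back to Krasichkov-Ternovskii (1972). We use two known facts.
\begin{enumerate}
\item[(a)] There are an entire function $\Gamma$ and $c,C>0$ with $\Gamma(0)=1$ and $|\Gamma(s)|\le C\exp(-c|s|^q+C|\im s|^q)$. This is the nontriviality of the space $S_{1/q}^{1/p}$ (Gelfand and Shilov, 1968, Chapter IV, \S8). For $p=2$ one can take $e^{-s^2}$.
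\item[(b)] Let $F\not\equiv0$ be entire of order $q$ and finite type, and let $n\ge1$. Then $F=F_1\cdots F_n$ with entire $F_k$ such that $\log|F_k(s)|=\frac1n\log|F(s)|+o(|s|^q)$ outside a union of discs. The radii of the discs with centers in $|s|<r$ add up to $o(r)$ (Azarin, 1973).
\end{enumerate}
Set $M_0(s):=\wh\psi(s)\Gamma(\delta s)$. We have $|\wh\psi(s)|\le C(1+|s|)^{-3}e^{C|\im s|}$ and $q>1$. Hence $[M_0-\wh\psi]_b\to0$ as $\delta\to0$. Fix $\delta$ so small that this norm is at most $\eps/2$ and that, for some $c_0>0$,
\begin{equation}\label{eq:M0}
|M_0(s)|\le C\exp\big(-c_0|s|^q+\Psi_b(s)-\Psi_a(s)\big).
\end{equation}
Choose $n$ with $C_q\gamma\le c_0/4$, where $\gamma:=2c_pa^q/n$. There is a factorization $\wh\Delta=F_1\cdots F_n$ with
\[
\log|F_k(s)|\le\Psi_a(s)/n+o(|s|^q)\qquad\text{as }s\to\infty .
\]
If $\wh\Delta$ has order less than $q$, take $F_1=\wh\Delta$ and $F_k=1$ for $k>1$. Otherwise use (b). The bound extends to the exceptional discs by the maximum principle, because each large $s$ is the center of a circle of radius $o(|s|)$ that avoids them.

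For $0\le k\le n$ let $\mathcal V_k$ be the set of functions $M_0F_1\cdots F_kS$, where $S$ is rational and $F_1\cdots F_kS$ is entire. Every $G\in\mathcal V_{k-1}$ satisfies $|G|\le C\exp(-\frac{c_0}2|s|^q+\Psi_b)$. Take $S_N$ from Lemma \ref{lem:rational} for $F_k$. Then $GF_kS_N\in\mathcal V_k$ converges to $G$ locally uniformly and is bounded by $2C\exp(-\frac{c_0}4|s|^q+\Psi_b)$. So it converges in $[\cdot]_b$.

Thus $\mathcal V_{k-1}$ lies in the closure of $\mathcal V_k$, and $M_0\in\mathcal V_0$ lies in the closure of $\mathcal V_n$. An element of $\mathcal V_n$ has the form $M\wh\Delta/Q$, where $M$ is $M_0$ times a polynomial. The decay of $M$ follows from \eqref{eq:M0}.
\end{proof}

For $p=\infty$ we need exact control of supports. The next lemma is a version of the uniqueness theorem for exponential series in Leont'ev (1976), see also Young (1981). We include a proof.

\begin{lemma}\label{lem:compact}
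Let $D\in C_c^\infty(\R)$, $D\ne0$, and let $[\alpha,\beta]$ be the convex hull of its support. The functions $f\in C_0(\alpha,\beta)$ for which $\wh f/\wh D$ is rational are dense in $C_0(\alpha,\beta)$.
\end{lemma}

\begin{proof}
We may assume $[\alpha,\beta]=[0,\ell]$. For $\lambda\in\C$ and $v\in[0,\ell]$ set $D_\lambda(v):=\int_v^\ell D(u)e^{i\lambda(u-v)}du$. Then
\[
\wh{D_\lambda}(s)=\frac{\wh D(s)-\wh D(\lambda)}{i(s-\lambda)} .
\]
If $\lambda$ is a zero of $\wh D$ of order greater than $k$, then $\partial_\lambda^kD_\lambda$ is one of the functions $f$ in the statement.

These functions form a vector space. Let $\sigma$ be a finite measure on $(0,\ell)$ that annihilates it. We have to show $\sigma=0$. Set
\begin{align*}
\Phi_0(\lambda)&:=\int D_\lambda\,d\sigma,\\
\Phi_1(\lambda)&:=e^{i\lambda\ell}\big(\wh D(\lambda)\wh\sigma(-\lambda)-\Phi_0(\lambda)\big)=\int\!\!\int_0^vD(u)e^{i\lambda(\ell+u-v)}du\,\sigma(dv).
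\end{align*}
Both are Fourier transforms of bounded functions on $[0,\ell]$, and both quotients $G_j:=\Phi_j/\wh D$ are entire.

In the upper half-plane $G_j$ is a quotient of bounded functions, that is, of bounded type. Its mean type $\limsup_{y\to\infty}y^{-1}\log|G_j(iy)|$ is at most $0$, since that of $\wh D$ equals $-\min\operatorname{supp}D=0$ by the Paley-Wiener theorem. The same holds in the lower half-plane, after multiplying numerator and denominator by $e^{-i\lambda\ell}$. By Krein's theorem, an entire function of bounded type in both half-planes has exponential type equal to the larger mean type (Rosenblum and Rovnyak, 1994, Theorems 6.17 and 6.18). So $G_0$ and $G_1$ have type zero.

Hence the Laplace transform $H_j$ of $y\mapsto G_j(iy)$ extends holomorphically to $\C\setminus\{0\}$. We transform the identity $\int e^{yv}\sigma(dv)=G_0(iy)+e^{\ell y}G_1(iy)$ and obtain
\[
\int\frac{\sigma(dv)}{\zeta-v}=H_0(\zeta)+H_1(\zeta-\ell),
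\]
first for $\re\zeta>\ell$ and then on $\C\setminus[0,\ell]$. The right hand side is holomorphic across $(0,\ell)$. Stieltjes inversion gives $\sigma=0$.
\end{proof}

\subsection{Correction of approximate solutions}

The next lemma reduces the independence restriction to finitely many conditions, at the price of a small correction. This is where $B^*$ enters. Let $\Xi_T$ be the set of real kernels on $[-T,T]$ with $|\xi_x|(\R)\le2$ and $\xi_x(\R)=0$ for all $x$.

\begin{lemma}\label{lem:correct}
Let Assumptions \ref{ass:design} and \ref{ass:tail} hold. Let $b>B^*$, $\eps>0$ and $T>0$, with $T<b$ if $p=\infty$. There are a probability density $\psi\in C_c^\infty(-\eps,\eps)$, a function $\Lambda\ge0$ with $\|\Lambda\|_b\le\eps$, and a map $F$ as in Lemma \ref{lem:dww} with the following property. For every $\xi\in\Xi_T$ with $\int F\,d\xi=0$ there is a real kernel with densities $m_x$ such that
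\[
|m_x|\le\Lambda,\qquad\int m_x(t)\,dt=0,\qquad\K(\psi*\xi+m)=0 .
\]
\end{lemma}

\begin{proof}
{\bf Part 1: Cramer's rule.}
For bounded measurable $e$ set $c_z(e):=\int e(x)\kappa_z(x)P(dx)$. We form determinants of such measures with convolution as the product. Let $r\le L-1$ be the largest size of a nonzero determinant $\det(c_{z_k}(e_j))_{k,j\le r}$. If $r=0$, then $\K=0$ and we take $m=0$. Otherwise relabel the rows so that
\[
\Delta(e_1,\dots,e_r):=\det(c_z(e_j))_{z,j\le r}
\]
is not always zero. Fix $e_1,\dots,e_r$ with $\Delta:=\Delta(e_1,\dots,e_r)\ne0$. For $p=\infty$ this choice is made more precise in part 2.

Let $\beta_j(x)$ be the same determinant with column $j$ replaced by $(\kappa_z(x))_{z\le r}$, and set $N_j(\xi):=\int\beta_j(x)*\xi_x\,P(dx)$. For every kernel $\xi$, every $z$ and every real $s$
\begin{equation}\label{eq:cramer}
\wh\Delta(s)\,\wh{\K_z\xi}(s)=\sum_{j=1}^r\wh{c_z(e_j)}(s)\,\wh{N_j(\xi)}(s).
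\end{equation}
Indeed, the determinant with rows $1,\dots,r,z$ and columns $e_1,\dots,e_r,e$ vanishes, because a row is repeated or because $r$ is maximal. Expand its Fourier transform at $s$, and take for $e$ the real and imaginary parts of $x\mapsto\wh{\xi_x}(s)$.

Let $P_U$ be the law of $U$. We have $\int|\kappa_z(x)|P(dx)\le P_U$. Therefore
\begin{equation}\label{eq:dom}
|\Delta|\le CP_U^{*r},\qquad\int|\beta_j(x)|\,P(dx)\le CP_U^{*r}.
\end{equation}

{\bf Part 2: Multipliers.}
We construct $b'<b$, the density $\psi$, a finite partition of $[-T,T]$ into intervals $I_l$, and functions $\eta_l$ with the following properties. Here $\xi^l$ is the restriction of $\xi$ to $I_l$.
\begin{enumerate}
\item[(i)] $\int\eta_l=1$ and $\wh{\eta_l}=M_l\wh\Delta/Q_l$, with a polynomial $Q_l$ and a function $M_l$ holomorphic near $\Omega_{b'}$.
\item[(ii)] $|\sum_l(\eta_l-\psi)*\xi^l_x|\le\Lambda_1$ for all $x$ and all $\xi\in\Xi_T$, where $\|\Lambda_1\|_b\le\eps/2$.
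\item[(iii)] $(1+|s|^2)|M_l\wh{N_j(\xi^l)}|e^{-\Psi_{b'}}\to0$ as $s\to\infty$ in $\Omega_{b'}$, uniformly in $\xi\in\Xi_T$.
\end{enumerate}
In both cases below $\eta_l$ is arbitrarily close to $\psi$. So $\int\eta_l=1$ is obtained by dividing by a number close to $1$.

{\em Case $p<\infty$.} Choose $B^*<a'<a<b'<b$. The inequality $|u_1+\dots+u_r|^p\le r^{p-1}\sum_k|u_k|^p$ and $r^{1-1/p}A<a'$ give $\|P_U^{*r}\|_{a'}<\infty$. By \eqref{eq:shift} and \eqref{eq:dom}, $\|\Delta\|_a$ is finite and $\|N_j(\xi)\|_a$ is bounded on $\Xi_T$. Take a single interval and any probability density $\psi\in C_c^\infty(-\eps,\eps)$. Apply Lemma \ref{lem:finite} with $a<b'$ and a small tolerance. This gives (i) and (iii), and (ii) follows from \eqref{eq:inv} and \eqref{eq:shift}.

{\em Case $p=\infty$.} Shifting $U$ does not change the null space of $\K$, so let $|U|\le A$. We may enlarge $T$ so that $B^*\le T<b$. Choose $\delta<\eps$ with $b':=T+4\delta<b$, and a probability density $\psi\in C_c^\infty(-\delta,\delta)$.

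Let $J$ be the smallest closed interval that contains the supports of $\Delta(e_1,\dots,e_r)$ for all choices of the $e_j$. Its length is at most $2rA\le2T$. For every bounded $e$ the measure $\int e(x)\beta_j(x)P(dx)$ is such a determinant. Hence $\beta_j(x)$ is supported in $J$ for almost all $x$.

We choose the $e_j$ so that the support of $\Delta$ comes within $\delta$ of both ends of $J$. To see that this is possible, take test functions $\chi_\pm$ supported within $\delta$ of the two ends and tuples $e^\pm$ with $\int\chi_\pm\,d\Delta(e^\pm)\ne0$. The two functions $t\mapsto\int\chi_\pm\,d\Delta((1-t)e^-+te^+)$ are nonzero polynomials, so some $t$ is a root of neither.

Let $\chi$ be smooth with support $[-3\delta,3\delta]$ and set $D:=\Delta*\chi$. By Titchmarsh's theorem, convex hulls of compact supports add under convolution (H\"ormander, 1983, Theorem 4.3.3). So the convex hull of the support of $D$ contains $J+[-2\delta,2\delta]$ and lies in $J+[-3\delta,3\delta]$.

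Split $[-T,T]$ into intervals $I_l$ of length at most $\delta$ and pick $t_l\in I_l$. Some translate of $J$ contains $t_l$ and lies in $[-T,T]$. Write it as $J+t_l-v_l$ with $v_l\in J$. By Lemma \ref{lem:compact} there is $f_l$ with support in $J+[-3\delta,3\delta]$, uniformly close to $\psi(\cdot-v_l)$, such that $\wh{f_l}=\wh D\widetilde Q_l/Q_l$ with polynomials $\widetilde Q_l,Q_l$. Set
\[
\eta_l:=f_l(\cdot+v_l),\qquad M_l(s):=e^{-isv_l}\wh\chi(s)\widetilde Q_l(s).
\]
This gives (i). The choice of $v_l$ ensures that
\[
J+[-3\delta,3\delta]-v_l+I_l\subset[-b',b'] .
\]
So the sum in (ii) is supported in $[-b',b']$, and it is bounded by $2\max_l\|\eta_l-\psi\|_\infty$. This gives (ii). Also $M_l\wh{N_j(\xi^l)}$ is the Fourier transform of a function with support in $[-b',b']$, each of whose derivatives is bounded uniformly in $\xi$. This gives (iii).

{\bf Part 3: Division.}
For $n\ge1$ let $\Xi_{T,n}$ be the set of $\xi\in\Xi_T$ for which no function $\wh{N_j(\xi^l)}(s)/(s^nQ_l(s))$ has a pole in $\Omega_{b'}$. This is a condition $\int F\,d\xi=0$. The finitely many components of $F$ are real and imaginary parts of functions
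\[
1_{I_l}(t)\int(u+t)^ke^{i\lambda(u+t)}\beta_j(x)(du),\qquad\lambda\in\Omega_{b'} .
\]
By \eqref{eq:dom} they are bounded by an integrable function of $x$.

The functions $\wh{N_j(\xi^l)}$ are locally uniformly bounded on a fixed connected neighborhood of $\Omega_{b'}$. For $\xi\in\Xi_{T,n}$ they vanish to order $n$ at $0$. By Montel's theorem they tend to $0$ locally uniformly as $n\to\infty$, uniformly over $\Xi_{T,n}$. Define $\theta_{lj}$ by
\[
\wh{\theta_{lj}}:=M_l\wh{N_j(\xi^l)}/Q_l .
\]
Then $\int\theta_{lj}=0$. We use (iii) for large $s$ and the maximum principle near the zeros of $Q_l$, and obtain $\sup_{\xi\in\Xi_{T,n}}[\wh{\theta_{lj}}]_{b'}\to0$. By \eqref{eq:inv} we can fix $n$ such that $\sum_{l,j}\|e_j\|_\infty|\theta_{lj}|\le\Lambda_2$ on $\Xi_{T,n}$, where $\Lambda_2$ is a multiple of $1/w_{b'}$ with $\|\Lambda_2\|_b\le\eps/2$. Set
\[
\zeta_x:=\sum_l\Big(\eta_l*\xi_x^l-\sum_je_j(x)\theta_{lj}\Big).
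\]
Each $\zeta_x$ has integral $\sum_l\xi^l_x(\R)=0$. By \eqref{eq:cramer}, off the zeros of the $Q_l$,
\[
\wh{\K_z\zeta}=\sum_l\frac{M_l}{Q_l}\Big(\wh\Delta\,\wh{\K_z\xi^l}-\sum_j\wh{c_z(e_j)}\,\wh{N_j(\xi^l)}\Big)=0 .
\]
As $\K$ is real, the lemma holds with $m:=\re\zeta-\psi*\xi$ and $\Lambda:=\Lambda_1+\Lambda_2$.
\end{proof}

\subsection{Lower bound above the threshold}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Let $\mathcal S$ be the set of randomized solutions with $\int w_{b_1}d\nu<K$ for some $b_1<B$. Choose $K$ so large that $\mathcal S$ contains the constant kernel $\nu^R:=\frac12(\delta_R+\delta_{-R})$. The closure $\overline{\mathcal S}$ in $\mathcal P(B,K)$ is a compact metrizable set of randomized solutions. Define
\[
V(\nu):=\int t^2d\nu-\|\bar\nu\|^2=\min_{g\in L^2}\int(t-g(x))^2d\nu .
\]
By \eqref{eq:cont} and the weak lower semicontinuity of the norm, $V$ is upper semicontinuous. It vanishes exactly at the kernels $\delta_h$.

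We claim that every neighborhood of a point $\nu\in\mathcal S$ contains points of $\mathcal S$ with arbitrarily small $V$. Let the neighborhood be given by finitely many bounded continuous functions $f(x,t)$. Choose $b$ with $\max(b_1,B^*)<b<B$. Let $T$ be large if $p<\infty$. If $p=\infty$, let $T=b_1$ and consider only $\eps<b-T$. Take $\psi,\Lambda,F$ from Lemma \ref{lem:correct}.

Let $\nu^T$ be the restriction of $\nu$ to $[-T,T]$ and set $\alpha(x):=\nu_x([-T,T])$. Apply Lemma \ref{lem:dww} to $\nu^T/\alpha$, read as $\delta_0$ where $\alpha=0$, with all functions multiplied by $\alpha$. We get $g$ with $|g|\le T$ such that
\[
\xi:=\alpha\delta_g-\nu^T\in\Xi_T
\]
satisfies $\int F\,d\xi=0$, and $\int f\,d(\psi*\xi)=0$ for the given functions $f$ and for $f=w_b$. With $m$ from Lemma \ref{lem:correct} set
\[
\nu'_x:=\frac{\psi*(\nu_x+\xi_x)+m_x+\Lambda}{1+\int\Lambda}.
\]
Both $\nu+\xi$ and $m+\Lambda$ are nonnegative, so $\nu'$ is a probability kernel. It is a randomized solution, since $\K$ annihilates $\psi*\nu$, $\psi*\xi+m$ and $\Lambda$.

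Let $\eps\to0$ with $T$ fixed. We have $0\le m+\Lambda\le2\Lambda$ and $\|\Lambda\|_b\le\eps$. Hence $\int f\,d\nu'\to\int f\,d\nu$ for each given $f$. The same holds for $f=w_b$, where for $p<\infty$ we use dominated convergence and \eqref{eq:shift}. So for small $\eps$ the kernel $\nu'$ lies in $\mathcal S$ and in the neighborhood. On $[-T,T]$ the kernel $\nu+\xi$ is concentrated at $g(x)$, and outside this interval $|t-g(x)|\le2|t|$. Therefore
\[
V(\nu')\le\int(t-g(x))^2d\nu'\le2\eps^2+8\int_{|t|>T}t^2d\nu+C_{T,b}\,\eps .
\]
This is small if we choose first $T$ and then $\eps$. The claim follows.

Thus the sets $\{V<1/k\}$ are open and dense in $\overline{\mathcal S}$. By Baire's theorem $\{V=0\}$ is dense. So there are $\delta_{h_k}\in\overline{\mathcal S}$ that converge to $\nu^R$. They satisfy $U+h_k(X)\ind Z$ and $\Ex[w_B(h_k(X))]\le K$. By \eqref{eq:cont}, $h_k\to0$ weakly and $\|h_k\|\to R$. Set $\varphi_k:=\pd-h_k+\Ex[h_k(X)]$.
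\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mise}]
The constant estimator $\pd$ gives the upper bound. Take $\varphi_k$ from Theorem \ref{thm:above} with $R'<R$ in place of $R$. Eventually $\varphi_k\in\I_{B,R}$. By weak convergence, $\|\wh\varphi_n-\varphi_k\|^2\to\|\wh\varphi_n-\pd\|^2+R'^2$ for every sample. The law of the sample does not depend on $k$. Apply Fatou's lemma and let $R'\to R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:guess}]
We have $\pd+v\in\mathcal G$ if and only if $2\langle v,h\rangle\le\|h\|^2$ for all $h\in\I-\pd$. So $\mathcal G$ is closed. If it contained the ball of radius $\eps$ around $\pd+v$, then $2\langle v,h\rangle+2\eps\|h\|\le\|h\|^2$ for all these $h$. Theorem \ref{thm:above} would give $2\eps R\le R^2$ for all small $R$, which is false. The last statement follows because $(T_\dagger^*T_\dagger)^\mu$ has dense range.
\end{proof}

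\subsection{Identification below the threshold}

The idea is to let each of the $L-1$ equations prescribe its own zeros for certain Fourier transforms. Together they prescribe more zeros than the tail size permits. We call a subset of $\C$ symmetric if it is invariant under $\lambda\mapsto-\bar\lambda$.

\begin{lemma}\label{lem:zeros}
Let $0<B<B^*$. For $z=1,\dots,L-1$ there are real measures $\sigma_z\ne0$ with $\|\sigma_z\|_a<\infty$ for some $a<A$, and disjoint symmetric sets $\mathcal Z_z$ of simple zeros of $\wh{\sigma_z}$, with the following property. The union $\bigcup_z\mathcal Z_z$ splits into symmetric sets $\mathcal Y_1,\mathcal Y_2,\dots$ such that a measure $\sigma$ with $\|\sigma\|_B<\infty$ is zero whenever $\wh\sigma$ vanishes at all but finitely many points of some $\mathcal Y_j$.

For $p=1$ the sets $\mathcal Z_z$ are real. For $p=\infty$ one can take $\sigma_z=\delta_{a_z}+\delta_{-a_z}$ with $a_z$ arbitrarily close to $A$.
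\end{lemma}

\begin{proof}
In each case we cut $\bigcup_z\mathcal Z_z$ into shells $r_{k-1}<|\lambda|\le r_k$ with rapidly increasing radii and give infinitely many shells to each $\mathcal Y_j$.

{\em Case $p>1$.} Set $\mathfrak m:=\frac{c_p}{\pi}\int_0^\pi\sin^q\vartheta\,d\vartheta$. The mean of $\Psi_B$ over the circle $|s|=r$ is $\mathfrak mB^qr^q$. For a discrete set $\mathcal Z$ put
\[
N(\mathcal Z,r):=\sum_{\lambda\in\mathcal Z,\ 0<|\lambda|\le r}\log(r/|\lambda|).
\]
If $\sigma\ne0$, $\|\sigma\|_B<\infty$ and $\wh\sigma=0$ on $\mathcal Z$, then Jensen's formula gives
\begin{equation}\label{eq:jensen}
N(\mathcal Z,r)\le\mathfrak mB^qr^q+O(1).
\end{equation}

For $p=\infty$ let $G(s):=2\cos s$. For $1<p<\infty$ define $y_k>0$ by $qc_py_k^{q-1}=k$ and let
\[
G(s):=\prod_{k\ge1}(1+e^{-y_k+is})(1+e^{-y_k-is}).
\]
This is the Fourier transform of a symmetric positive measure. From $\log(1+e^v)\le v_++\min(1,e^v)$ and $\#\{k:y_k\le y\}\le qc_py^{q-1}$ we get $\log G(iy)\le c_p|y|^q+O(1+|y|^{q-1})$. By Chernoff's bound the measure has finite $\|\cdot\|_a$ for all $a>1$. The zeros of $G$ are the simple zeros $x\pm iy_k$, where $x$ is an odd multiple of $\pi$. Their number in $|s|\le r$ is
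\[
\sum_{|x|\le r}2\big\lfloor qc_p(r^2-x^2)^{(q-1)/2}\big\rfloor\sim q\,\mathfrak m\,r^q .
\]
So $N(\{G=0\},r)\sim\mathfrak mr^q$. This also holds for $p=\infty$, where $q=c_p=1$.

Since $B^q<(L-1)A^q$, we can choose $a_z<A$ with $\sum_za_z^q>B^q$. Let $\wh{\sigma_z}(s):=G(a_zs)$ with zero set $\mathcal Z_z$. These sets are disjoint if the ratios of the $a_z$ avoid a countable set. Let $r_k$ grow so fast that the points with $|\lambda|\le r_{k-1}$ contribute $o(r_k^q)$ to $N(\bigcup_z\mathcal Z_z,r_k)$. Then the $k$-th shell alone contributes $(\mathfrak m\sum_za_z^q+o(1))r_k^q$. By \eqref{eq:jensen} a nonzero $\wh\sigma$ cannot vanish on infinitely many shells.

{\em Case $p=1$.} Choose $B<a'<A$ and $\gamma_z\in(\pi B/2,\pi a'/2)$. Set
\[
\wh{\sigma_z}(s):=\sin(\cosh\gamma_zs)\exp(-C\cosh\gamma_zs)\quad\text{with}\quad C\cos(\gamma_z/a')>1 .
\]
Then $[\wh{\sigma_z}]_{a'}<\infty$, so $\|\sigma_z\|_a<\infty$ for $a>a'$. Let $\mathcal Z_z$ consist of the real solutions of $\cosh\gamma_z\lambda=\pi k$, $k\ge1$. Again these are simple zeros, and the sets are disjoint for suitable $\gamma_z$. We have $\sum_{\lambda\in\mathcal Z_z}e^{-\pi B|\lambda|/2}=\infty$. Choose the shells so that each contributes at least $1$ to the sum over all $z$. By the Blaschke condition, this sum is finite over the real zeros of a nonzero bounded holomorphic function on $|\im s|<1/B$.
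\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Now let $e_1,e_2,\dots$ be the nonconstant elements of the real trigonometric basis of $L^2([0,1]^d)$. For rational $B\in(0,B^*)$ and integers $j,K\ge1$ consider the compact set of $\nu\in\mathcal P(B,K)$ with $|\langle e_j,\bar\nu\rangle|\ge1/K$. Let $\mathcal O(B,j,K)$ be the set of designs for which it contains no randomized solution. A kernel $\nu$ is a randomized solution if and only if
\begin{equation}\label{eq:sol}
\iint(f_z-f_0)(u,x)\,e^{isu}\,\wh{\nu_x}(s)\,du\,dx=0\qquad\text{for all }z\text{ and }s\in\R .
\end{equation}
The left hand side is jointly continuous in the design and in $\nu$. By compactness $\mathcal O(B,j,K)$ is open.

Take a design in the intersection of all these sets, and $\varphi\in\I$ with $\tau_p(\varphi-\pd)<B^*$. For a suitable constant $c$ the kernel $\delta_{\pd-\varphi-c}$ is a randomized solution in some $\mathcal P(B,K)$. Hence $\pd-\varphi$ is orthogonal to all $e_j$. It has mean zero, so it vanishes. By Baire's theorem it remains to show the following for fixed $B<B^*$. For a dense set of designs, every randomized solution with $\int w_B\,d\nu<\infty$ has constant $\bar\nu$.

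{\bf Part 1: Simple designs.}
Given a design in $\mathcal D$, replace $U$ by $(1-\delta)U1\{|U|\le1/\delta\}$ and add a small independent noise with density in $C_c^\infty$. Then add to $X$, modulo $1$, an independent noise whose density is a Fej\'er kernel. These operations keep $U\ind Z$ and the law of $X$, and they move the design arbitrarily little in total variation. So we may start from a design with $\Ex[w_A(U)]<2$ and
\[
f_z-f_0=\sum_{j\le n}\psi_{zj}(u)e_j(x),\qquad\psi_{zj}\in C_c^\infty(\R),
\]
where the $\psi_{zj}$ are supported in $(-A,A)$ if $p=\infty$.

Take $\sigma_z,\mathcal Z_z,\mathcal Y_j$ from Lemma \ref{lem:zeros}. For $p=\infty$ let $(-a_z,a_z)$ contain the supports of the $\psi_{zj}$. There are functions $\eta_{zj}$ with $\|\eta_{zj}-\psi_{zj}\|_A$ arbitrarily small whose Fourier transforms vanish at all but finitely many points of $\mathcal Z_z$. For $p<\infty$ this follows from Lemma \ref{lem:finite} with $\Delta=\sigma_z$ and $b<A$. For $p=\infty$ it follows from Lemma \ref{lem:compact} with $D=\sigma_z*\chi$ and a narrow bump $\chi$. Since $\mathcal Z_z$ is symmetric, we may replace $\eta_{zj}$ by its real part.

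{\bf Part 2: The perturbation.}
For $\lambda\in\mathcal Z_z$ let $j(\lambda)$ be the index with $\lambda\in\mathcal Y_{j(\lambda)}$, and set
\[
g_\lambda(v):=\int_{u>v}e^{i\lambda(u-v)}\sigma_z(du)=-\int_{u\le v}e^{i\lambda(u-v)}\sigma_z(du).
\]
The first formula for $v>0$ and the second for $v<0$ show that $\|g_\lambda\|_A<\infty$. Moreover $g_{-\bar\lambda}=\overline{g_\lambda}$ and $\wh{g_\lambda}(s)=\wh{\sigma_z}(s)/(i(s-\lambda))$. This transform vanishes at all points of $\mathcal Z_z$ except $\lambda$, where it is nonzero. Choose $\eps_\lambda=\eps_{-\bar\lambda}>0$ with $\sum_\lambda\eps_\lambda\|g_\lambda\|_A$ small, and define the real functions
\[
k_z(u,x):=\sum_{j\le n}\eta_{zj}(u)e_j(x)+\sum_{\lambda\in\mathcal Z_z}\eps_\lambda g_\lambda(u)e_{j(\lambda)}(x).
\]
Set $\zeta_0:=0$, $\zeta_z:=k_z-(f_z-f_0)$ and $\bar\zeta:=\sum_z\pi_z\zeta_z$. The $e_j$ are uniformly bounded. So $2|\zeta_z(u,x)|\le\Lambda(u)$ for all $z$, where $\|\Lambda\|_A$ is arbitrarily small. Define
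\[
\tilde f_z:=\frac{f_z+\zeta_z-\bar\zeta+\Lambda}{1+\int\Lambda}\ge0 .
\]
Since $\int\zeta_z\,dx=0$, these are probability densities with a common $u$-marginal. Since $\sum_z\pi_z(\zeta_z-\bar\zeta)=0$, the regressor is still uniform. For small $\|\Lambda\|_A$ the new design is thus in $\mathcal D$ and close to the old one. By construction $\tilde f_z-\tilde f_0$ is a positive multiple of $k_z$.

{\bf Part 3: Uniqueness.}
Let $\nu$ be a randomized solution for the new design with $\int w_B\,d\nu<\infty$. Set $H_j(s):=\int e_j(x)e^{ist}d\nu$. These are Fourier transforms of measures whose norms $\|\cdot\|_B$ are bounded in $j$. Equation \eqref{eq:sol} reads
\[
\sum_{j\le n}\wh{\eta_{zj}}(s)H_j(s)+\sum_{\lambda\in\mathcal Z_z}\eps_\lambda\wh{g_\lambda}(s)H_{j(\lambda)}(s)=0,\qquad s\in\R .
\]
For $p>1$ the series converges locally uniformly on $\C$, so the identity holds there. For $p=1$ the set $\mathcal Z_z$ is real. In both cases we may put $s=\lambda\in\mathcal Z_z$, and get $H_{j(\lambda)}(\lambda)=0$ for all but finitely many $\lambda$. This holds for every $z$. Hence $H_j$ vanishes at all but finitely many points of $\mathcal Y_j$, and $H_j\equiv0$ by Lemma \ref{lem:zeros}. In particular $\langle e_j,\bar\nu\rangle=-iH_j'(0)=0$ for all $j$, so $\bar\nu$ is constant.
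\end{proof}

\end{document}
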